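# Time Governors without Motion Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time governor advances a reference point along a path only while a prediction of the robot's future motion is free of obstacles. The prediction requires the full robot state and the control gains. It replaces a simpler heuristic, which compares the path-following error with the clearance of the path. We ask when this heuristic is in fact safe in every static environment, on every path of positive clearance, and at every governor gain. We consider fully actuated robots in two or more dimensions that start at rest and use proportional-and-higher-order-derivative (PhD) control with negative real roots and reference-position feedback. For these robots, the heuristic is safe exactly when the order is at most two. It then suffices to test the ball whose diameter joins the robot to the reference point. At critical damping, this ball is the smallest safe test region that is convex, axially symmetric and scale invariant. At every order, the critical ratio of error to clearance is within absolute constant factors of $\sum_j\tau_j^2/(\sum_j\tau_j)^2$, where the $\tau_j$ are the closed-loop time constants. With reference-velocity feedback, no test region of this kind is safe from order two on.

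## I. Introduction

A robot that chases a point moving along a collision-free path may still collide, because it cuts corners and cannot stop at once. Arslan's time governor [1] prevents this by controlling the speed of the point. It encloses the motion that would follow if the point were stopped in a Lyapunov ellipsoid or a Vandermonde simplex, and advances the point only while this set is free. The motivation in [1] is that a bound on the path-following error is only a safety heuristic. Indeed, a small position error says nothing by itself about the robot's velocity.

In this paper, we ask whether the prediction is necessary. A robot that starts at rest acquires its velocity only by being pulled towards earlier reference points, and those points passed the same safety test. We show that this history suffices for first- and second-order robots. For higher orders, we determine up to absolute constants how much the test must be tightened.

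### A. Motivation and Related Literature

*1) Error-Based Path Following:* Pure pursuit [2] and virtual-vehicle methods [3] keep the reference point close to the robot. They regulate the error, and collisions are treated separately. For example, regulated pure pursuit [4] checks a forward projection of the commanded motion. We study what an error test guarantees by itself.

*2) Governors and Motion Prediction:* Reference governors [5] usually certify safety from a model and a measured or estimated state. This includes the robot governors of [6], [7] and the time governor of [1], which is the closest earlier work. We keep the governor law of [1] and replace its prediction by a set built from two positions. This set need not contain the future motion, so the usual invariance argument does not apply.

*3) Control Barrier Functions:* Control barrier corridors [8] give position-dependent safe goal sets for first-order robots and state-dependent ones for more general systems. Model-free barrier methods for higher-order systems rely on a sufficiently fast velocity loop [9] or on output derivatives [10]. Our second-order proof uses an inequality of the kind known from exponential barrier functions [11]. The additional difficulty is that a time governor cannot enforce this inequality: when its test fails, it can only stop the reference. We know of no earlier collision guarantee for a second-order robot whose governor uses no velocity information, no values of the control gains, and no speed limit.

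### B. Contributions and Organization of the Paper

Section II defines position-only time governors and gives a criterion for their failure. Section III shows that the diametral ball is safe up to order two and smallest at critical damping, and bounds its cost in travel time. Section IV shows that the heuristic fails from order three on, finds the order of the critical error-to-clearance ratio, and treats reference-velocity feedback. Section V concludes. The standing assumptions are those of Section II.

## II. Time Governors without Prediction: Problem Formulation

Let $\mathcal F\subset\mathbb R^d$, $d\ge2$, be a compact free space. The clearance of a point and of a compact set are
$$c(z):=\inf_{o\notin\mathcal F}\|z-o\|,\qquad \operatorname{dist}_{\mathcal F}\mathcal A:=\min_{z\in\mathcal A}c(z).$$
A reference path $p:[0,L]\to\mathcal F$ is parametrized by arc length and has positive clearance. It may intersect itself. We write $r(t)=p(s(t))$ for the reference point.

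Let $\partial=d/dt$. The PhD control of [1] with reference-position feedback and characteristic roots $-1/\tau_j<0$ gives the $n$th-order dynamics
$$(1+\tau_1\partial)\cdots(1+\tau_n\partial)\,x=r. \tag{1}$$
Unless stated otherwise, $s(0)=0$ and the robot starts at rest at $r(0)$. Signals are extended as constants to $t\le0$. Define
$$\mu:=\sum_j\tau_j,\qquad N:=\frac{\mu^2}{\sum_j\tau_j^2}\in[1,n].$$
We call $N$ the *effective order*. It equals $n$ when the roots coincide.

Let $H_j:=\prod_{i\le j}(1+\tau_i\partial)^{-1}$, with $H_0=I$ and $H=H_n$. These filters preserve positivity, and
$$x(t)=Hr(t)=\mathbb E\,r(t-\xi),$$
where $\xi$ is a sum of independent exponential variables with means $\tau_j$. Thus $\xi$ has mean $\mu$ and variance $\mu^2/N$. With $G:=\sum_{j=1}^n\tau_jH_j$, we have
$$\tau_j\partial H_j=H_{j-1}-H_j,\qquad \partial G=I-H. \tag{2}$$

**Definition 1** *(Position-Only Time Governor)* A *test region* is a compact convex set $\mathcal K\subset\mathbb R^d$ that contains $0$ and the unit vector $e_1$, and is invariant under the orthogonal maps that fix $e_1$. Let $\mathcal K(x,r)$ be its image under any similarity taking $0$ to $x$ and $e_1$ to $r$, with $\mathcal K(x,x)=\{x\}$. The associated time governor, with gains $\kappa_\sigma,\kappa_s>0$, is
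$$\dot s=\min\big(\kappa_\sigma\operatorname{dist}_{\mathcal F}\mathcal K(x,p(s)),\ \kappa_s(L-s)\big). \tag{3}$$

The set $\mathcal K(x,r)$ is Lipschitz in $(x,r)$ for the Hausdorff distance, so the closed loop has unique solutions. Writing $\mathrm B$ for closed balls, our main examples are
$$\mathcal B_\beta(x,r):=\mathrm B\Big(r,\frac{\|x-r\|}{\beta}\Big)\quad(0<\beta\le1),\qquad
\mathcal D(x,r):=\mathrm B\Big(\frac{x+r}2,\frac{\|x-r\|}2\Big).$$
The *error ball* $\mathcal B_\beta$ lets the reference advance while $\|x-r\|<\beta c(r)$. Hence $\mathcal B_1$ is the heuristic "error smaller than clearance". The *diametral ball* $\mathcal D\subset\mathcal B_1$ is the region used to define Gabriel graphs [12].

**Definition 2** *(Safe Test Region)* A test region is *safe* for a robot if the closed loop satisfies $x(t)\in\mathcal F$ for all $t\ge0$, for every free space, every reference path, and all gains $\kappa_\sigma,\kappa_s>0$. Otherwise it is *unsafe*.

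Our safety proofs use only the following consequence of (3), which we call the *stopping rule*:
$$r\text{ is locally Lipschitz in }\mathcal F,\text{ and }\dot r=0\text{ a.e. where }\mathcal K(x,r)\not\subseteq\mathcal F. \tag{4}$$
They therefore hold however fast the reference moves. We often use that two locally Lipschitz functions that agree on a set have equal derivatives almost everywhere on it.

**Proposition 1** *(Convergence)* For every test region, (1) and (3) give $s(t)\to L$ and $x(t)\to p(L)$.

*Proof.* The monotone parameter has a limit $s_\infty\le L$, and $x=Hr\to p(s_\infty)$. Hence $\dot s\to\min(\kappa_\sigma c(p(s_\infty)),\kappa_s(L-s_\infty))$. This limit must vanish, so $s_\infty=L$. ∎

Only safety is therefore in question. The next lemma turns an open-loop motion into a closed-loop collision by the standard relaxation argument [13].

**Lemma 1** *(Collision Criterion)* Let $r:[0,T]\to\mathbb R^d$ be Lipschitz, with $\dot r=0$ outside a nonempty compact set $S\subseteq[0,T]$. Let $x$ be the response from rest. If
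$$\|x(T)\|<\min_{t\in S}\ \min_{z\in\mathcal K(x(t),r(t))}\|z\|, \tag{5}$$
then $\mathcal K$ and all smaller test regions are unsafe. Moreover, there is an annular free space in which, for every $\kappa_s$ and every sufficiently large $\kappa_\sigma$, some polygonal path leads to a collision.

*Proof.* Condition (5) passes to smaller regions. Take $\mathcal F=\{\varrho\le\|z\|\le R\}$, with $\varrho$ strictly between the two sides of (5) and $R$ large. Then $m(t):=\operatorname{dist}_{\mathcal F}\mathcal K(x,r)\ge m_0>0$ on $S$, and $r([0,T])=r(S)$ has clearance at least $m_0$. For $\kappa_\sigma\ge\operatorname{Lip}(r)/m_0$, we can write $\dot r=\kappa_\sigma mu$ with $u$ measurable and $\|u\|\le1$.

Choose piecewise constant unit vectors $u_k$ that converge weak-$*$ to $u$. Let $(x_k,r_k)$ solve the robot dynamics together with
$$\dot r_k=\kappa_\sigma\operatorname{dist}_{\mathcal F}\mathcal K(x_k,r_k)\,u_k,\qquad r_k(0)=r(0).$$
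Since $\int_0^tm(u_k-u)\to0$ uniformly, Grönwall's inequality gives $(x_k,r_k)\to(x,r)$ uniformly. For large $k$, we thus have $x_k(T)\notin\mathcal F$, and $r_k$ traces a polygonal path of positive clearance. Append a back-and-forth tail of positive clearance and length greater than $\kappa_\sigma R/\kappa_s$. The second term of (3) is then inactive on $[0,T]$, so the arc length travelled by $r_k$ solves (3). ∎

## III. Time Governors without Prediction: Low-Order Robots

In this section, we show that one clearance query at the midpoint of $x$ and $r$ can replace motion prediction for $n\le2$. This query suffices to evaluate
$$\operatorname{dist}_{\mathcal F}\mathcal D(x,r)=\max\Big(0,\ c\big(\tfrac{x+r}2\big)-\tfrac12\|x-r\|\Big).$$

### A. Safety of the Diametral Ball

**Proposition 2** *(Safety)* For the robot (1) with $n\le2$, every test region containing $\mathcal D$ is safe.

More generally, let
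$$\ddot x=-k_1(t)\dot x-k_0(t)(x-r),$$
where the gains are bounded and measurable, $k_0\ge0$, and $\lambda^2-k_1\lambda+k_0\le0$ for some constant $\lambda>0$. Suppose that $x(0)=r(0)$, that $\|\dot x(0)\|\le\lambda c(x(0))$, and that (4) holds for $\mathcal D$. Then
$$c(x(t))\ge e^{-\lambda t}c(x(0))\qquad\forall t\ge0. \tag{6}$$

*Proof.* Rule (4) for a larger region implies (4) for $\mathcal D$. The case $n=2$ of (1) satisfies the gain condition with $\lambda=1/\tau_1$. We prove (6) for the general second-order model and then for $n=1$.

Place the origin at an arbitrary point outside $\mathcal F$, so that $r\ne0$. On the open set $U=\{t:x\cdot r<0\}$, the origin lies in $\mathcal D(x,r)$. Hence $r$ is locally constant on $U$. Define
$$z:=x-\frac{\min(x\cdot r,0)}{\|r\|^2}\,r,\qquad V:=z\cdot\dot x+\lambda\|z\|^2 .$$
Both functions are locally Lipschitz, $\|z\|\le\|x\|$, and $V(0)\ge0$.

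Any solution of $\ddot y=-k_1\dot y-k_0(y-g)$ satisfies
$$(\partial+k_1)\big(y\cdot\dot y+\lambda\|y\|^2\big)=\|\dot y+\lambda y\|^2-(\lambda^2-k_1\lambda+k_0)\|y\|^2+k_0\,y\cdot g. \tag{7}$$
We apply this identity in two cases.

- Outside $U$, we have $z=x$. Take $y=x$ and $g=r$, for which $y\cdot g\ge0$.
- On a component of $U$, we have $z=Px$, where $P$ is the constant orthogonal projection onto $r^\perp$. Then $z\cdot\dot x=z\cdot\dot z$. Take $y=z$ and $g=Pr=0$.

Thus $\dot V+k_1V\ge0$ almost everywhere, and so $V\ge0$. In both cases, $\frac12\partial\|z\|^2=z\cdot\dot x\ge-\lambda\|z\|^2$ almost everywhere. Therefore
$$\|x(t)\|\ge\|z(t)\|\ge e^{-\lambda t}\|x(0)\|.$$
Taking the infimum over all points outside $\mathcal F$ gives (6).

For $n=1$, we have $\dot x=\lambda(r-x)$ with $\lambda=1/\tau_1$. Then $V=\lambda z\cdot r\ge0$ directly, and the same conclusion follows. ∎

Note that the governor does not use $k_0$, $k_1$ or $\lambda$. For example, it remains safe under an unknown change of mass that keeps the loop overdamped, and under a saturation of the norm of the proportional term.

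### B. Minimality of the Diametral Ball

**Proposition 3** *(Smallest Safe Region)* For the robot (1) with $n=2$ and $\tau_1=\tau_2$, a test region is safe if and only if it contains $\mathcal D$.

*Proof.* Sufficiency is Proposition 2. For necessity, scale time so that $\tau_1=\tau_2=1$. If $\mathcal K\not\supseteq\mathcal D$, there is a point $o\in\operatorname{int}\mathcal D(0,e_1)\setminus\mathcal K$. Identify a plane through $0,e_1,o$ with $\mathbb C$, with $e_1=1$. For $x\ne0$, the origin lies outside $\mathcal K(x,\gamma x)$ exactly when
$$\gamma\in\mathcal A:=\{1\}\cup\{1-1/z:\ z\in\mathbb C\setminus\mathcal K\}.$$
The set $\mathcal A$ is open, connected and invariant under conjugation. It contains $\gamma_0=1-1/o$, whose real part is negative because $\operatorname{Re}o>|o|^2$.

Choose a Lipschitz $1$-periodic loop $\gamma(t)\in\mathcal A$ with $\gamma(0)=1$ and $\gamma(-t)=\overline{\gamma(t)}$. If it spends enough time at $\gamma_0$ and $\overline{\gamma_0}$, its mean is a negative real number $-\omega^2$.

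The solution of $(1+\partial)^2y=-\omega^2y$ with $y(0)=1$ and $\dot y(0)=0$ is
$$y(t)=e^{-t}(\cos\omega t+\omega^{-1}\sin\omega t).$$
Its first positive zero is simple. Choose $t_1$ just before this zero, so that $y(t_1)+e^{-1}\dot y(t_1)<0$. If the reference is held at $y(t_1)$ from then on, the position at time $t_1+u$ is $y(t_1)+\dot y(t_1)ue^{-u}$. It vanishes at some time $T\in(t_1,t_1+1)$.

Now drive the robot from rest at $1$ by $r_k=\gamma(kt/t_1)x_k$ on $S=[0,t_1]$, with $k\in\mathbb N$, and hold $r_k$ afterwards. The coefficients converge weak-$*$ to $-\omega^2$, so Grönwall's inequality gives $x_k\to y$ in $C^1(S)$. Since $r_k(t_1)=x_k(t_1)$, we get $x_k(T)\to0$.

On $S$, the distance from the origin to $\mathcal K(x_k,r_k)$ is $|x_k|$ times its distance to $\mathcal K(1,\gamma(kt/t_1))$. This has a positive lower bound independent of large $k$. Lemma 1 applies. ∎

### C. Progress along the Path

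Every ball centered at $r$ that contains $x$ also contains $\mathcal D(x,r)$. The Lyapunov prediction simulated in [1] is such a ball. At every state, the diametral governor therefore commands at least the speed of that Lyapunov governor.

To compare with all predictions, we use the quasihyperbolic length [14],
$$\Lambda(s):=\int_0^s\frac{da}{c(p(a))}.$$
Every prediction contains $p(s)$, so the governor of [1] always satisfies $\Lambda(s(t))\le\kappa_\sigma t$.

**Proposition 4** *(Progress)* Let $\omega\in(0,1/\max_j\tau_j)$ be the unique solution of
$$\omega/\kappa_\sigma+\prod_j(1-\omega\tau_j)^{-1}=2.$$
Under (1) and (3) with $\mathcal K=\mathcal D$, we have $\Lambda(s(t))\ge\omega t$ until the term $\kappa_s(L-s)$ first becomes active.

*Proof.* Let $f(t)=\Lambda(s(t))$. Since $c$ is $1$-Lipschitz, $s-a\le c(p(s))(e^{\Lambda(s)-\Lambda(a)}-1)$ for $a\le s$. Using $\mathcal D\subset\mathcal B_1$, we obtain
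$$\dot f(t)\ge\kappa_\sigma\Big(1-\frac{\|x-r\|}{c(r)}\Big)\ge\kappa_\sigma\big(2-\mathbb E\,e^{f(t)-f(t-\xi)}\big).$$
Let $0<\omega'<\omega$. Suppose that $f(t)-\omega't$ attains its minimum over an initial interval at some $t>0$. Then $\dot f(t)\le\omega'$, and $f(t)-f(t-u)\le\omega'u$ for all $u\ge0$. The display gives $\dot f(t)\ge\kappa_\sigma(2-\mathbb Ee^{\omega\xi})=\omega$, a contradiction. Hence $f(t)\ge\omega't$, and we let $\omega'\to\omega$. ∎

The second-order simulations in [1] use $\tau_1=\tau_2=1/3$ and $\kappa_\sigma=3$, for which $\kappa_\sigma/\omega<4.1$. At these gains, and before the terminal phase, dropping the prediction thus costs at most a factor $4.1$ in travel time. This holds in every environment and against every prediction.

## IV. Time Governors without Prediction: High-Order Robots

### A. Failure of the Heuristic from Order Three

From order three on, a short reference pulse can leave the velocity almost unchanged and yet reverse the motion later. We use this to build a collision.

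**Proposition 5** *(Order Threshold)* For the robot (1), each of $\mathcal B_1$ and $\mathcal D$ is safe if and only if $n\le2$.

*Proof.* By Proposition 2 and Lemma 1, it suffices to verify (5) for $\mathcal B_1$ when $n\ge3$. We work in a plane.

Let $h$ be the impulse response of $H$, extended by zero to negative times, and let $\Theta(t)=\int_0^th$. Since $n\ge3$, we have $h\in C^1(\mathbb R)$. The ratio $\Theta/h=t/n+O(t^2)$ extends analytically to $t=0$, so $(\Theta/h)'(t_1)>0$ for some $t_1>0$. Put
$$\phi_0(t)=\Theta(t)-A_0h(t)-A_1h(t-t_1),\qquad A_0=\frac{\Theta(t_1)}{h(t_1)},\quad A_1=\frac1{h(1)}.$$
Then $\phi_0(0)=\phi_0(t_1)=0$, $\phi_0'(t_1)>0$ and $\phi_0(t_1+1)<0$. Fix a compact interval $J\subset(t_1,t_1+1)$ on which $\phi_0\ge2c_0>0$, and a nonzero Lipschitz function $\gamma\ge0$ supported in $J$.

For small $\eta>0$, let $\psi\ge0$ be a Lipschitz function of unit integral supported in $[0,\eta]$. For $t\ge0$, define
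$$u(t)=\min(t/\eta,1)-A_0\psi(t)-A_1\psi(t-t_1),\qquad \Psi(t)=\psi(t)+\psi(t-t_1).$$
The response $\phi=Hu$ satisfies $\phi\le1$ and $\phi=\phi_0+O(\eta)$ uniformly. Hence $\phi\ge c_0$ on $J$, and $\phi(T)=0$ for some $T\in(\max J,t_1+1)$. For $M>0$, take
$$r=(Mu,\ r_2),\qquad r_2=1+\sqrt\eta\,\Psi-A_2\gamma .$$
The response is $x=(M\phi,x_2)$, with $x_2=1+\sqrt\eta H\Psi-A_2H\gamma$. Choose $A_2$ so that $x_2(T)=0$. Since $H\gamma$ is positive on $[\max J,t_1+1]$, both $A_2$ and $x_2$ are bounded independently of $\eta$ and $M$.

Now $x(T)=0$, and $r$ moves only on $S=J\cup[0,\eta]\cup[t_1,t_1+\eta]$. It remains to show that
$$Q:=\|r\|^2-\|x-r\|^2=M^2\phi(2u-\phi)+x_2(2r_2-x_2)$$
is positive on $S$. Below, $C$ is independent of $\eta$ and $M$.

- On $J$, we have $u=1$ and $\Psi=0$, so $Q\ge c_0M^2-C$. Fix $M$ to make this positive.
- On the two short intervals, $\phi=O(\eta)$ and $1\le x_2\le1+O(\sqrt\eta)$. Thus $Q\ge\frac12+2\sqrt\eta\,\Psi-CM^2\eta(1+\Psi)$, which is positive for small $\eta$. ∎

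### B. The Critical Ratio of Error to Clearance

A smaller ratio $\beta$ restores safety. The proof must allow arbitrarily many stops, during which the stopping rule places no bound on the error. The next lemma controls the internal states $H_jr$ in spite of them.

**Lemma 2** *(Spread of the Internal States)* Let $\mu=1$, $\nu=1/(200N)$ and $t_0\ge0$. Let $\rho$ and $\delta\ge0$ be locally Lipschitz scalar signals, both locally constant on $U=\{t:|\rho-H\rho|>\delta\}$. If
$$\delta(t)\le\Delta(t):=\Delta_0e^{\nu(t_0-t)}\qquad\forall t\le t_0,$$
then $\rho(t_0)-H_j\rho(t_0)\le1100N\Delta_0$ for every $j$.

*Proof.* Subtract a constant so that $\rho(0)=0$, and consider times $t\le t_0$. Since $\prod_i(1-\nu\tau_i)\ge1-\nu$, we have $H_j\Delta\le\Delta/(1-\nu)$.

*Step 1: The response to the permitted error.* Let $\varepsilon$ be $\rho-H\rho$ clipped to $[-\delta,\delta]$. Put $q=(1-\nu)^2$ and
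$$a:=\sum_{k\ge0}q^kH^k\varepsilon .$$
This signal is Lipschitz and satisfies $a=\varepsilon+qHa$. Summing a geometric series gives
$$|a|\le\Delta/\nu=200N\Delta,\qquad |H_ja|\le202N\Delta. \tag{8}$$

Let $h_k$ be the kernel of $H^k$. Then $e^{\nu t}h_k=m_k\hat h_k$, where $m_k\le(1-\nu)^{-k}$. Here $\hat h_k$ is the density of a sum of independent exponential variables with means $\tau_j/(1-\nu\tau_j)$, each taken $k$ times. It is log-concave, and its variance is at least $k/N$.

A log-concave density of unit variance is bounded by one [15, Lemma 5.5]. Being unimodal, $\hat h_k$ therefore has total variation at most $2\sqrt{N/k}$. It follows that
$$|\partial H^k\varepsilon|\le\Delta\int e^{\nu u}|dh_k(u)|\le(1-\nu)^{-k}\big(2\sqrt{N/k}+\nu\big)\Delta .$$
Comparison with an integral gives $\sum_{k\ge1}(1-\nu)^{k-1}k^{-1/2}\le e^\nu\sqrt{\pi/\nu}\le2/\sqrt\nu$. Hence
$$|\partial Ha|\le\frac{4\sqrt{N/\nu}+1}{1-\nu}\,\Delta\le\Gamma:=60N\Delta. \tag{9}$$

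*Step 2: The remainder.* Let $b=\rho-a=(\rho-\varepsilon)-qHa$ and $v=\dot b$. On $U$, the signal $\rho-\varepsilon$ is locally constant, so $|v|\le\Gamma$. Outside $U$, we have $\varepsilon=\rho-H\rho$, and (2) gives
$$Gv=b-Hb=(1-q)Ha.$$
Since $1-q\le2\nu$, this identity and its derivative yield
$$|Gv|\le\Gamma/20,\qquad |v-Hv|\le2\nu\Gamma\qquad\text{a.e. outside }U.$$

Put $w_\pm=\max(\pm v-\Gamma,0)$ and $w=w_+-w_-$, so that $|v-w|\le\Gamma$. Extend $w_\pm$, $w$ and $\Gamma$ by zero after $t_0$. Then, almost everywhere on $\mathbb R$,
$$w_\pm\le Hw_\pm+4\nu\Gamma,\qquad |w|\le|w-Gw|+\tfrac43\Gamma. \tag{10}$$
Indeed, the left sides vanish on $U$ and after $t_0$. At the other times, the first inequality follows from $\pm v\le Hw_\pm+H\Gamma+2\nu\Gamma$. The second follows from $|Gw|\le|Gv|+G\Gamma$.

*Step 3: A weighted energy estimate.* Let
$$\|f\|_*^2=\int_{\mathbb R}e^{4\nu(t-t_0)}f(t)^2\,dt.$$
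Then $\|w\|_*<\infty$ and $\|\Gamma\|_*^2=\Gamma(t_0)^2/(2\nu)$. Parseval's identity for this norm uses transfer functions on the line $z=-2\nu+i\omega$. With $m=1/(1-2\nu)$, the product formula for $H_j$ gives, on this line,
$$|H_j(z)|\le m,\qquad |H(z)|^2\le\frac{m^2}{1+\omega^2/N}.$$
By (2), $1-G(z)=z\sum_j\tau_j\sum_{i\le j}\tau_iH_i(z)$. Together with $|G(z)|\le m$, this gives $|1-G(z)|\le m\min(|z|,2)$. Also, $\min(\omega^2,4)\le5N\omega^2/(N+\omega^2)$. Therefore
$$|1-G(z)|^2\le4m^2\nu^2+5N\big(m^2-|H(z)|^2\big)\le\tfrac19+5N\big(1-|H(z)|^2\big),$$
where we used $m^2-1\le4.1\nu$.

The first inequality in (10) implies $w_\pm^2-(Hw_\pm)^2\le8\nu\Gamma w_\pm$. Since $40N\nu=1/5$, we obtain
$$\|w_\pm-Gw_\pm\|_*^2\le\tfrac19\|w_\pm\|_*^2+\tfrac15\|\Gamma\|_*\|w_\pm\|_*\le\tfrac19\big(\|w\|_*+\|\Gamma\|_*\big)^2 .$$
The second inequality in (10) now gives $\|w\|_*\le\frac23(\|w\|_*+\|\Gamma\|_*)+\frac43\|\Gamma\|_*$. Hence $\|w\|_*\le6\|\Gamma\|_*$.

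*Step 4: Evaluation at $t_0$.* Let $g=Gw_+\ge0$. Then $\|g\|_*\le6.1\|\Gamma\|_*$, and $\dot g\le4\nu\Gamma$ by (2) and (10). Integrating the derivative of $e^{4\nu(t-t_0)}g^2$ gives
$$g(t_0)^2\le4\nu\|g\|_*^2+8\nu\|g\|_*\|\Gamma\|_*\le100\,\Gamma(t_0)^2 .$$
At time $t_0$, we thus have
$$b-H_jb=\sum_{i\le j}\tau_iH_iv\le G(w_++\Gamma)\le11.01\,\Gamma(t_0)\le661N\Delta_0 .$$
Adding $a-H_ja\le402N\Delta_0$ from (8) finishes the proof. ∎

**Proposition 6** *(Safety for Small Ratios)* For the robot (1) of any order, $\mathcal B_\beta$ is safe if $\beta\le1/(3000N)$. In fact, the stopping rule (4) then implies
$$c(x(t))\ge\tfrac12c(r(t))\qquad\forall t\ge0 .$$

*Proof.* Scale time so that $\mu=1$, and let $\nu=1/(200N)$. Place the origin at any point outside $\mathcal F$. By (4), $r$ is locally constant wherever $\|x-r\|>\delta:=\beta\|r\|$.

Fix $t_1\ge0$, and let $t_0$ maximize $e^{\nu t}\|r(t)\|$ on $[0,t_1]$. Scale space so that $\|r(t_0)\|=1$. Then
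$$\|r(t)\|\le e^{\nu(t_0-t)}\qquad\forall t\le t_1. \tag{11}$$
Put $\rho(t)=r(t)\cdot r(t_0)$ and $y_j=H_j\rho$. Lemma 2 with $\Delta_0=\beta$ gives $y_j(t_0)\ge1-1100N\beta>0.6$.

Let $\beta'=1/(2500N)>\beta$, and consider the ramps
$$\ell_j(t)=0.6-\beta'\Big(t-t_0+\sum_{i>j}\tau_i\Big),\qquad j=0,\dots,n.$$
Like the $y_j$, they satisfy $\tau_j\dot\ell_j=\ell_{j-1}-\ell_j$. So all $y_j\ge\ell_j$ for as long as $y_0\ge\ell_0$.

Suppose that $y_0$ first meets $\ell_0$ at a time in $(t_0,t_1]$. At that time $y_n-y_0\ge\beta'>\delta$, so $y_0$ is constant nearby. As $\ell_0$ is strictly decreasing, $y_0<\ell_0$ just before, a contradiction. Consequently,
$$y_j(t)\ge0.6-\frac{201}{2500}>\frac12\qquad\text{for }t_0\le t\le\min(t_1,\,t_0+1/\nu).$$
If $t_1\ge t_0+1/\nu$, then (11) gives $y_0(t_0+1/\nu)\le e^{-1}$, contradicting this bound. The bound therefore applies at $t_1$, and
$$\|x(t_1)\|\ge y_n(t_1)>\tfrac12\ge\tfrac12\|r(t_1)\|.$$
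Taking the infimum over all points outside $\mathcal F$ proves the claim. ∎

For the converse, note that zero error does not force the robot to be at rest. When $r=x$, the states $H_jr$ perform linear cyclic pursuit [16]. An error of order $1/N$ is enough to excite a large oscillation of this cycle.

**Proposition 7** *(Failure for Large Ratios)* For the robot (1), $\mathcal B_\beta$ is unsafe if $100/N\le\beta\le1$.

*Proof.* Scale time so that $\mu=2\pi$, and work in $\mathbb C$. Write $E=r-x$. Call $|r|-|E|/\beta$ the *margin*. When positive, it is the distance from the origin to $\mathcal B_\beta(x,r)$. We construct the reference in three stages.

*Excitation.* Let $A:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Take $r(t)=\exp(iA(\eta t)\sin t)$ with $\eta$ small. Uniformly in $t$,
$$|r(t)-r(t-2\pi)|=O(\eta),\qquad |\ddot r|^2\le\sin^2t+\cos^4t+O(\eta)\le1+O(\eta).$$
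The delay $\xi$ has mean $2\pi$ and variance $4\pi^2/N$. Taylor's formula gives, for small $\eta$,
$$|E|\le2\pi^2/N+O(\eta)\le20/N\le\beta/5 .$$
So the margin is at least $0.8$.

The weighted centroid $\bar y=Gr/(2\pi)$ satisfies $\dot{\bar y}=E/(2\pi)$ by (2). It approaches a $2\pi$-periodic function with mean
$$\frac1{2\pi}\int_0^{2\pi}\cos(\sin t)\,dt\in\Big(0,\frac{49}{64}\Big],$$
where we used $\cos u\le1-u^2/2+u^4/24$. This periodic function has Lipschitz constant at most $1/(10\pi)$, so it stays within $0.1$ of its mean. Its mean square is at most $(49/64)^2+0.01<0.78^2$. Hence $|\bar y(t_1)|<0.78$ for some $t_1$.

*Coasting.* For $t=t_1+\theta\eta'$ with $0\le\theta\le1$, set $r=x+(1-\theta)E(t_1)$. On this interval, $x$ and $\bar y$ change by $O(\eta')$. The margin is therefore at least
$$1-\theta/5-(1-\theta)/5-O(\eta').$$
For small $\eta'$, the margin stays above $0.79$ and $|\bar y|$ stays below $0.78$.

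From then on, set $r=x$. The margin is now $|x|$, and $\bar y$ is constant. The characteristic equation $\prod_j(1+\tau_jz)=1$ has a simple root at zero and no other root with $\operatorname{Re}z\ge0$. So all states $H_jr$ converge to a common point, which must be $\bar y$.

*Stopping.* While $r=x$, the function $|x|^2$ is analytic and nonconstant, so it has countably many critical values. Choose $\varrho\in(0.78,0.79)$ such that $\varrho^2$ is not one of them. At the first coasting time $t_2$ with $|x(t_2)|=\varrho$, we have $\partial|x|<0$. Stop the reference at $t_2$. Since $\dot x$ is continuous, $|x(T)|<\varrho$ for some $T>t_2$. The margin is at least $\varrho$ on $S=[0,t_2]$, so Lemma 1 applies. ∎

**Corollary 1** *(Critical Ratio)* For the robot (1), let $\beta^*$ be the supremum of the $\beta\in(0,1]$ for which $\mathcal B_\beta$ is safe. Then $\beta^*=1$ for $n\le2$. For every order and all time constants,
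$$\frac1{3000}\,\frac{\sum_j\tau_j^2}{(\sum_j\tau_j)^2}\ \le\ \beta^*\ \le\ 100\,\frac{\sum_j\tau_j^2}{(\sum_j\tau_j)^2}.$$

*Proof.* Combine Propositions 2, 6 and 7. For $N<100$, the upper bound follows from $\beta^*\le1$. ∎

For equal roots, $\beta^*$ has order $1/n$. The formula also describes latency. If one lag $\tau$ is followed by many equal short lags of total duration $\theta$, then $N$ approaches $(1+\theta/\tau)^2$. The critical ratio thus decays quadratically with the latency.

### C. Reference-Velocity Feedback

The second controller of [1] also feeds back the reference velocity. In our notation, it reads
$$(1+\tau_1\partial)\cdots(1+\tau_n\partial)\,x=r+\mu\dot r. \tag{12}$$
This removes the steady error at constant velocity, so a bound on the error no longer limits the speed.

**Proposition 8** *(Failure under Reference-Velocity Feedback)* For the robot (12) with $n\ge2$, every test region is unsafe.

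*Proof.* By (2), the position is a linear combination of the states $H_{n-1}r$ and $H_nr$. The proof of Lemma 1 therefore applies unchanged.

Let $\chi(z)=\prod_j(1+\tau_jz)$. Then $r-x=g*\ddot r$, where $g$ is the continuous and integrable impulse response of $(\chi(z)-1-\mu z)/(z^2\chi(z))$. Since $\int g=\sum_{i<j}\tau_i\tau_j>0$, there is $u>0$ with $g(u)>0$.

On a line, take $r(t)=\frac12\min(t,t_1)^2$ for $t\ge0$. On $S=[0,t_1]$, we have $|r-x|\le\int|g|$. The test regions for these times thus lie within a distance $C$ of the segment $[0,r(t_1)]$, with $C$ independent of $t_1$. The stop contributes an impulse of weight $-t_1$ to $\ddot r$, so
$$x(t_1+u)-r(t_1)\ge t_1g(u)-\int|g|.$$
This exceeds $C$ for large $t_1$. Apply Lemma 1 with the origin at $x(t_1+u)$. ∎

## V. Conclusions

For a fully actuated robot that starts at rest under PhD control with negative real roots and reference-position feedback, a time governor needs no motion prediction up to order two. Testing the diametral ball is safe at any reference speed, and no smaller test region is safe at critical damping. From order three on, comparing the error with the full clearance is unsafe. The critical fraction of the clearance has order $1/N$. With reference-velocity feedback, no position-only test region is safe from order two on.

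The constants in Corollary 1 are far apart, and we have not determined $\beta^*$ exactly for any $n\ge3$. Our counterexamples use large governor gains and specially chosen paths, so they do not exclude safe operation at a gain tuned to the robot. Sharp ratios for third- and fourth-order robots, and position-only tests for underdamped robots, remain open.
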